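\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Probability of the Inversion Paradox in Random Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inversion paradox occurs when deleting the last player of a tournament reverses the ranking of all the others. Ch\`eze and Fieux showed that the Borda, Massey, Colley and Markov methods all admit this paradox. They asked how probable it is, and whether some of these methods resist it better than others. Suppose that the point differences of the matches are independent Gaussian variables with a common variance, centered at the differences between the strengths of the players. We prove that, for $n\geq 120$ players, the supremum of the probability of the paradox for the Massey method, over all $2$-connected schedules and all strengths, is exactly $2^{2-n}$. For every $n\geq3$ it lies between $2^{2-n}$ and $2^{5-n}$. For the Borda and Markov methods the same supremum is $1$ as soon as $n\geq4$. When the matches are decided by fair coins, the probability for the Massey and Colley methods is exponentially small in $n$, uniformly over these schedules. Finally, in a fair round-robin tournament whose number of rounds tends to infinity, the four methods have the same limiting probability, which is $\big((e/2+o(1))\,n^{-3/2}\big)^n$ as $n\to\infty$.
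\end{abstract}

\maketitle

\section{Introduction.}

A ranking method turns the results of a tournament into an order on the players. The methods of Borda, Massey, Colley and Markov are among the best known, see \cite{who1}. Suppose that one of them gives $P_1\succ P_2\succ\cdots\succ P_n$, and that $P_n$ is then disqualified. The matches of $P_n$ are erased and the method is applied again. If the result is $P_{n-1}\succ\cdots\succ P_2\succ P_1$, we speak of an inversion paradox.

In voting theory, reversals of this kind were constructed by Fishburn \cite{Fishburn} and Saari \cite{Saari}. For tournaments, Ch\`eze and Fieux \cite{CF} proved that three reasonable axioms make the paradox unavoidable, and they gave one tournament in which it occurs for all four methods. So the existence of the paradox gives no reason to prefer one method to another. Their article ends by asking for its probability under each method, in order to decide whether one of them is more robust.

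This probability depends on who plays whom, on how many times, and on the strengths of the players. The strengths are unknown, and methods such as those of Massey and Colley were designed for very irregular schedules. We therefore look for a guarantee which holds for every schedule and all strengths. Our main result, Theorem~\ref{thm:massey}, gives the best possible guarantee for the Massey method with Gaussian point differences and at least $120$ players: the probability of the paradox is at most $2^{2-n}$. With fewer players we determine the worst case up to a factor $8$. The Borda and Markov methods have no such guarantee. For them, the schedule alone can make the paradox almost certain, even between equal players.

The closest probabilistic work that we know is that of Gehrlein and Fishburn \cite{GF}, on the agreement between scoring rules before and after the removal of a candidate, in random elections with few candidates. Chartier et al.\ \cite{Chartier} compared the sensitivity of the Massey, Colley and Markov methods to perturbations of a perfect season, and found the Markov method to be the least stable. More recently, Huang et al.\ \cite{Huang} and Oyarhoseini et al.\ \cite{OLK} measured on real data the effect of removing matches or players from Bradley--Terry rankings. We are not aware of an earlier bound on the probability of the inversion paradox which is uniform in the schedule.

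\subsection{Notations and definitions.}

\begin{definition}
A \emph{schedule} on $n\geq3$ players $P_1,\ldots,P_n$ is a finite loopless multigraph on these players. Its edges are the matches. We always assume that it is $2$-connected, that is, it remains connected when any one player is deleted.
\end{definition}

This assumption ensures that the Massey ranking is defined before and after a deletion. We order the two players of each match arbitrarily. If the match $\ell$ opposes $P_i$ to $P_j$, its \emph{margin} $s_\ell$ is the score of $P_i$ minus the score of $P_j$, and the sign of $s_\ell$ gives the winner. We write $\bs$ for the vector of margins, and we define the incidence matrix $B$ by $(B\br)_\ell=r_i-r_j$.

\begin{definition}
In the \emph{Gaussian model} with strengths $\mu\in\RR^n$, we have $\bs=B\mu+\varepsilon$, where the $\varepsilon_\ell$ are independent standard Gaussian variables.

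In the \emph{fair model}, the margins are independent and uniform on $\{-1,1\}$.
\end{definition}

The Gaussian model is the usual model behind least squares ratings, and any other common variance reduces to it by scaling. In the fair model every match ends $1-0$ or $0-1$, as in the main examples of \cite{CF}. For a method which uses only wins and losses, the fair model is the Gaussian model with equal strengths.

\begin{definition}
Given a ranking method, we denote by $\cR_v$ the event that the players other than $P_v$ are strictly ordered in the full tournament, and are strictly ordered in the opposite way once the matches of $P_v$ are erased. The \emph{inversion paradox} is the event that, for some $v$, the player $P_v$ is alone in last place and $\cR_v$ occurs.
\end{definition}

\subsection{The four methods.}
Each method orders the players by decreasing rating. Put $M=B^TB$ and $\bp=B^T\bs$, so that $p_i$ is the total point difference of $P_i$.

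The \emph{Borda} rating of a player is his or her number of wins.

The \emph{Massey} rating is the least squares solution of $B\br=\bs$. It satisfies $M\br=\bp$ and is unique up to an additive constant.

The \emph{Colley} rating is, up to an increasing affine map, the solution of $(M+2I)\br=\bp$, where each margin is first replaced by its sign.

For the \emph{Markov} rating, let $L_{ij}$ be the number of losses of $P_i$ against $P_j$, and let $G_{ji}=L_{ij}/\sum_kL_{ik}$, with $G_{ji}=1/n$ if $P_i$ is undefeated. The rating solves $\br=\alpha G\br+\frac{1-\alpha}{n}\mathbf 1$. The parameter $\alpha\in(0,1)$ is fixed throughout.

\subsection{Main results.}

\begin{theorem}\label{thm:massey}
Consider the Massey method in the Gaussian model with $n\geq3$ players.
\begin{enumerate}
\item[i)] For every schedule and all strengths, $\PP(\cR_1\cup\cdots\cup\cR_n)\leq2^{5-n}$.
\item[ii)] If $n\geq120$, the same probability is at most $2^{2-n}$.
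\item[iii)] There is a sequence of schedules and strengths along which the probability of the inversion paradox tends to $2^{2-n}$.
\end{enumerate}
In particular, for $n\geq120$, the supremum of the probability of the inversion paradox is exactly $2^{2-n}$.
\end{theorem}

The upper bounds thus remain true if the deleted player is chosen by an adversary who has seen all the results.

\begin{theorem}\label{thm:fair}
Consider the fair model.
\begin{enumerate}
\item[i)] There are absolute constants $K,c>0$ such that, for the Massey and Colley methods and for every schedule on $n$ players, the inversion paradox has probability at most $Ke^{-cn}$.
\item[ii)] For every $n\geq4$ there is a sequence of schedules along which the probability of the inversion paradox tends to $1$, both for the Borda method and for the Markov method.
\end{enumerate}
\end{theorem}

This difference between the methods disappears in a long balanced tournament.

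\begin{theorem}\label{thm:robin}
Let $n\geq4$, and suppose that any two players meet $m$ times in the fair model. As $m\to\infty$, the probability of the inversion paradox tends to a limit $q_n$, which is the same for the four methods. Moreover,
$$q_n=\Big(\frac{e/2+o(1)}{n^{3/2}}\Big)^n\qquad\text{as }n\to\infty.$$
\end{theorem}

We prove Theorem~\ref{thm:massey} in Section~\ref{sec:gauss} and the other two theorems in Section~\ref{sec:fair}.

\section{Inversion with Gaussian margins.}\label{sec:gauss}

\subsection{A general result.}
Let $(u_\ell)$ be a finite family of nonzero vectors of $\RR^d$ such that
\begin{equation}\label{eq:frame}
\sum_\ell u_\ell u_\ell^T=I.
\end{equation}
For $x\in\RR^d$ we write $x_\ell=\ip{u_\ell}{x}$. There may be many more than $d$ of these numbers, but \eqref{eq:frame} gives the familiar formulas
$$x=\sum_\ell x_\ell u_\ell,\qquad \ip xy=\sum_\ell x_\ell y_\ell,\qquad \tr A=\sum_\ell\ip{u_\ell}{Au_\ell}.$$

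\begin{theorem}\label{thm:general}
Let $\Lambda$ be a positive definite matrix with $\Lambda\leq I$. Put $C=I-\Lambda$ and $k=\tr C$. Let $X\sim\cN(\mu,\Lambda)$ and $W\sim\cN(0,C)$ be independent, where $\mu\in\RR^d$ is arbitrary. Let $\cE$ be the event that $X_\ell(X_\ell-W_\ell)<0$ for every $\ell$.
\begin{enumerate}
\item[i)] We have $2^d\,\PP(\cE)\leq e^{-(d-k)/60}$.
\item[ii)] If $d\geq4$ and $k\leq d/4$, then $2^d\,\PP(\cE)\leq 4e\,(0.92)^d\,k/d$.
\end{enumerate}
\end{theorem}

In the application, $X$ and $X-W$ are the ratings before and after the deletion of a player, and $k$ measures the influence of this player. The main work is in part i). We first bound the probability of $\cE$ given $X$. The bound depends on the signs of the $X_\ell$, and there are too many sign patterns for a union bound. However, the signs enter through a monotone map, and this allows us to integrate over all the patterns at once.

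We use the notation
$$a_\ell=\ip{u_\ell}{\Lambda u_\ell},\qquad c_\ell=\ip{u_\ell}{Cu_\ell},\qquad \kappa=\sqrt{2/\pi},\qquad T(\tau)=\kappa\int_\tau^\infty e^{-y^2/2}\,dy.$$

\subsection{Some lemmas.}
The geometric form of the Brascamp--Lieb inequality \cite{BL}, due to Ball \cite{Ball}, is the following. If unit vectors $\theta_i$ and numbers $\beta_i>0$ satisfy $\sum\beta_i\theta_i\theta_i^T=I$, then
$$\int_{\RR^d}\prod_iF_i(\ip{\theta_i}{z})^{\beta_i}\,dz\leq\prod_i\Big(\int_\RR F_i\Big)^{\beta_i}$$
for all measurable $F_i\geq0$. We need it in two standard forms.

\begin{lemma}\label{lem:BL}
Let $\xi_i$ be finitely many nonzero vectors such that $Q=\sum\xi_i\xi_i^T$ is invertible, and put $\beta_i=\ip{\xi_i}{Q^{-1}\xi_i}$. Then $\sum\beta_i=d$ and, for measurable $f_i\geq0$,
\begin{equation}\label{eq:BL}
\int_{\RR^d}\prod_if_i(\ip{\xi_i}{w})\,dw\leq(\det Q)^{-1/2}\prod_i\Big(\int_\RR f_i(\sqrt{\beta_i}\,y)^{1/\beta_i}\,dy\Big)^{\beta_i}.
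\end{equation}
Moreover, with $X$ as in Theorem~\ref{thm:general} and measurable $f_\ell\geq0$,
\begin{equation}\label{eq:BLG}
\EE\prod_\ell f_\ell(X_\ell)\leq\prod_\ell\Big(\EE\big[f_\ell(X_\ell)^{1/a_\ell}\big]\Big)^{a_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:BL}, take $w=Q^{-1/2}z$ and $\theta_i=Q^{-1/2}\xi_i/\sqrt{\beta_i}$. For \eqref{eq:BLG}, since $\Lambda^{-1}\geq I$, we can add vectors to the family $(u_\ell)$ so that $Q=\Lambda^{-1}$. We apply \eqref{eq:BL} with the function $f_\ell(\mu_\ell+t)e^{-t^2/2}$ for $u_\ell$, and with $e^{-t^2/2}$ for each added vector.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $z\geq0$ and $\tau\in\RR$. Then
\begin{equation}\label{eq:tail}
\log T(\tau)\leq-\kappa(1+z)\tau+\kappa^2\Big(z+\frac{z^2}2-\log(1+z)\Big)
\end{equation}
and
\begin{equation}\label{eq:omega}
\omega(z):=\log(1+z)-\frac{2z}5+\frac{z^2}{10}\geq\max\Big\{\frac z3,\frac{z^2}{12}\Big\}.
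\end{equation}
\end{lemma}

\begin{proof}
The function $h=-T'/T$ satisfies $h(0)=\kappa$ and $h'(\tau)=h(\tau)(h(\tau)-\tau)$. By a result of Sampford \cite{Sampford}, it is strictly increasing and convex. For $\rho\geq\kappa$, put $\chi(\rho)=\max_\tau(\rho\tau+\log T(\tau))$. The maximum is attained at the point $\tau_\rho\geq0$ where $h(\tau_\rho)=\rho$. Thus $\chi(\kappa)=0$ and $\chi'(\rho)=\tau_\rho$. By convexity, $\rho(\rho-\tau_\rho)=h'(\tau_\rho)\geq h'(0)=\kappa^2$, so $\chi'(\rho)\leq\rho-\kappa^2/\rho$. Integrating from $\kappa$ to $\kappa(1+z)$ gives \eqref{eq:tail}.

The functions $\omega(z)-z/3$ and $\omega(z)-z^2/12$ vanish at $0$, and their derivatives are
$$\frac{(3z-2)(z-2)}{15(1+z)}\qquad\text{and}\qquad\frac{(z-2)(z-9)}{30(1+z)}.$$
Their only local minima on $(0,\infty)$ are at $z=2$ and $z=9$ respectively. The values there are $\log3-16/15>0$ and $\log10-9/4>0$.
\end{proof}

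In the next two lemmas we suppose that $C$ is invertible. Then $\Omega=C^{-1}-I$ is positive definite and $\Omega^{-1}=\Lambda^{-1}-I$. We put
$$b_\ell=\ip{u_\ell}{(I+\Omega/4)^{-1}u_\ell}.$$
Since $I+\Omega/4\leq C^{-1}$, we have $b_\ell\geq c_\ell$. We also define
$$S_0(x)=\kappa\sum_\ell\sqrt{b_\ell}\,\sgn(x_\ell)\,u_\ell,\qquad S(x)=\frac53x+S_0(x),$$
$$\psi_\ell(t)=\max\Big\{\frac59\kappa\sqrt{c_\ell}\,|t|,\ \frac{25}{108}t^2\Big\}.$$

\begin{lemma}\label{lem:inner}
If $x_\ell\neq0$ for every $\ell$, then
$$\PP(\cE\mid X=x)\leq2^{-d}\det\Big(I-\frac34\Lambda\Big)^{-1/2}\exp\Big(-\frac12\ip{S(x)}{\Lambda S(x)}-\sum_\ell\psi_\ell(x_\ell)\Big).$$
\end{lemma}

\begin{proof}
Put $\sigma_\ell=\sgn x_\ell$. We must bound the probability that $\sigma_\ell W_\ell>|x_\ell|$ for every $\ell$. For any $g\in\RR^d$, we have the identity
$$\ip{w}{C^{-1}w}=|w+g|^2+\ip{w-\Omega^{-1}g}{\Omega(w-\Omega^{-1}g)}-\ip{g}{\Lambda^{-1}g}.$$
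Write $\Omega/4=\sum_{i=1}^d\xi_i\xi_i^T$ and put $t_i=\ip{\xi_i}{\Omega^{-1}g}$. The probability is then
$$\frac{e^{\ip{g}{\Lambda^{-1}g}/2}}{(2\pi)^{d/2}\sqrt{\det C}}\int_{\RR^d}\prod_\ell\Big(\mathbf 1_{\{\sigma_\ell w_\ell>|x_\ell|\}}\,e^{-(w_\ell+g_\ell)^2/2}\Big)\prod_{i=1}^de^{-2(\ip{\xi_i}{w}-t_i)^2}\,dw.$$
We apply \eqref{eq:BL} to the $u_\ell$ and the $\xi_i$ together, so that $Q=I+\Omega/4$. The exponent attached to $u_\ell$ is $b_\ell$, and the corresponding integral on $\RR$ is $\sqrt{\pi/2}\;T\big(\sigma_\ell(x_\ell+g_\ell)/\sqrt{b_\ell}\big)$. The integral attached to $\xi_i$ is $\sqrt{\pi/2}$. The exponents add up to $d$, and $CQ=I-\frac34\Lambda$. Therefore
\begin{equation}\label{eq:inner}
\PP(\cE\mid X=x)\leq2^{-d}\det\Big(I-\frac34\Lambda\Big)^{-1/2}e^{\ip{g}{\Lambda^{-1}g}/2}\prod_\ell T\Big(\frac{\sigma_\ell(x_\ell+g_\ell)}{\sqrt{b_\ell}}\Big)^{b_\ell}.
\end{equation}
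Now we use \eqref{eq:tail} with $z_\ell=5|x_\ell|/(3\kappa\sqrt{b_\ell})$. This gives
$$b_\ell\log T\Big(\frac{\sigma_\ell(x_\ell+g_\ell)}{\sqrt{b_\ell}}\Big)\leq-\Big(\kappa\sqrt{b_\ell}\,\sigma_\ell+\frac53x_\ell\Big)g_\ell-\kappa^2b_\ell\,\omega(z_\ell).$$
By \eqref{eq:omega} and $b_\ell\geq c_\ell$, we have $\kappa^2b_\ell\,\omega(z_\ell)\geq\psi_\ell(x_\ell)$. So the product in \eqref{eq:inner} is at most $\exp(-\ip{S(x)}{g}-\sum\psi_\ell(x_\ell))$. We conclude by choosing $g=\Lambda S(x)$.
\end{proof}

\begin{lemma}\label{lem:outer}
We have $\EE\exp\big(-\frac35\ip{S(X)}{\Lambda S(X)}\big)\leq\det\big(I+\frac{10}3\Lambda^2\big)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $A=\Lambda^{-1}+\frac{10}3\Lambda$ and $D=2A^{-1}\Lambda$. Both matrices are positive definite. For a fixed vector $y$, the quadratic function
$$x\longmapsto\ip{x-\mu}{\Lambda^{-1}(x-\mu)}+\tfrac65\ip{\tfrac53x+y}{\Lambda(\tfrac53x+y)}$$
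is nonnegative, has quadratic part $\ip x{Ax}$, and is minimal at $x^*=A^{-1}\Lambda^{-1}\mu-Dy$. Hence it is at least $\ip{x-x^*}{A(x-x^*)}$. We take $y=S_0(x)$ and put
$$\Theta(x)=x+DS_0(x)-A^{-1}\Lambda^{-1}\mu.$$
The expectation in the statement is then at most
\begin{equation}\label{eq:outer}
(2\pi)^{-d/2}(\det\Lambda)^{-1/2}\int_{\RR^d}e^{-\ip{\Theta(x)}{A\Theta(x)}/2}\,dx.
\end{equation}
The map $\Theta$ is injective. Indeed, if $\Theta(x)=\Theta(x')$, then
\begin{align*}
\ip{x-x'}{D^{-1}(x-x')}&=-\ip{x-x'}{S_0(x)-S_0(x')}\\
&=-\kappa\sum_\ell\sqrt{b_\ell}\,(x_\ell-x'_\ell)(\sgn x_\ell-\sgn x'_\ell)\leq0,
\end{align*}
so $x=x'$. The hyperplanes $x_\ell=0$ cut $\RR^d$ into finitely many open cones. On each of them $\Theta$ is a translation, and the translated cones are disjoint. So the integral in \eqref{eq:outer} is at most $(2\pi)^{d/2}(\det A)^{-1/2}$. Finally, $\Lambda A=I+\frac{10}3\Lambda^2$.
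\end{proof}

The last lemma contains the numerical estimates.

\begin{lemma}\label{lem:num}
For $\lambda\in[0,1]$ and $y\geq0$, put
$$f(\lambda)=\frac12\log\Big(1-\frac{3\lambda}4\Big)+\frac5{12}\log\Big(1+\frac{10\lambda^2}3\Big),\qquad F(y)=\frac1{12}\log\frac{\max\{34,100y\}}9.$$
Then
$$f(\lambda)\geq-\frac{3\lambda}8,\qquad f(\lambda)\geq-\frac\lambda{12}-\frac{1-\lambda}{36},\qquad F(y)-\min\Big\{\frac38,\frac1{12}+\frac y{36}\Big\}\geq\frac1{60}.$$
\end{lemma}

\begin{proof}
We have $\log(1-t)\geq-t-2t^2/3$ for $0\leq t\leq1/4$, and $\log(1+t)\geq2t/(2+t)\geq27t/32$ for $0\leq t\leq10/27$. Thus
$$f(\lambda)\geq-\frac{3\lambda}8+\frac{63\lambda^2}{64}\qquad\text{on }[0,1/3].$$
This gives the first inequality on $[0,1/3]$. It also gives the second one there, because $\frac{63}{64}\lambda^2-\frac{23}{72}\lambda+\frac1{36}$ has a negative discriminant.

On $[1/3,1]$, both inequalities follow from $f(\lambda)\geq-\lambda/12$, which we now check. The derivative $f'$ has the sign of $-240\lambda^2+200\lambda-27$, which is positive on $[1/3,3/5]$. On this interval we get $f(\lambda)\geq f(1/3)\geq-1/64>-\lambda/12$. On $[3/5,1]$ both terms of $f$ are concave, and $f(1)=-0.0821\ldots>-1/12$.

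The left side of the third inequality is decreasing on $[0,0.34]$, concave on $[0.34,10.5]$ and increasing on $[10.5,\infty)$. Its values at $0.34$ and $10.5$ are $0.0179\ldots$ and $0.0216\ldots$, and both exceed $1/60$.
\end{proof}

\subsection{Proof of the general result.}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{i)} The event $\cE$ is defined by an open condition on $(X,W)$. So its probability is at most the lower limit, as $\delta\to0^+$, of the probabilities obtained with $(1-\delta)\Lambda$ in place of $\Lambda$. We may therefore suppose that $C$ is invertible. Lemma~\ref{lem:inner}, H\"older's inequality with exponents $6/5$ and $6$, and Lemma~\ref{lem:outer} give
\begin{equation}\label{eq:holder}
2^d\,\PP(\cE)\leq e^{-\tr f(\Lambda)}\Big(\EE\prod_\ell e^{-6\psi_\ell(X_\ell)}\Big)^{1/6}.
\end{equation}
The variable $X_\ell$ is Gaussian with variance $a_\ell$. Whatever its mean, the two terms in the definition of $\psi_\ell$ give
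\begin{align*}
\EE\,e^{-6\psi_\ell(X_\ell)/a_\ell}&\leq\EE\,e^{-25X_\ell^2/(18a_\ell)}\leq\Big(\frac{34}9\Big)^{-1/2},\\
\EE\,e^{-6\psi_\ell(X_\ell)/a_\ell}&\leq\frac1{\sqrt{2\pi a_\ell}}\int_\RR e^{-10\kappa\sqrt{c_\ell}\,|t|/(3a_\ell)}\,dt=\Big(\frac{100c_\ell}{9a_\ell}\Big)^{-1/2}.
\end{align*}
By \eqref{eq:BLG}, the last factor of \eqref{eq:holder} is at most $\exp(-\sum a_\ell F(c_\ell/a_\ell))$.

By Lemma~\ref{lem:num}, we have the matrix inequalities $f(\Lambda)\geq-\frac38\Lambda$ and $f(\Lambda)\geq-\frac1{12}\Lambda-\frac1{36}C$. For each $\ell$ we use the better of the two, and we get
$$\tr f(\Lambda)=\sum_\ell\ip{u_\ell}{f(\Lambda)u_\ell}\geq-\sum_\ell a_\ell\min\Big\{\frac38,\frac1{12}+\frac{c_\ell}{36a_\ell}\Big\}.$$
The third inequality of Lemma~\ref{lem:num} now gives $2^d\,\PP(\cE)\leq\exp(-\sum a_\ell/60)$, and $\sum a_\ell=\tr\Lambda=d-k$.

\emph{ii)} Put $j=d-k$, so that $j\geq3d/4\geq3$. This time we condition on $W$. The event $\cE$ requires each $X_\ell$ to lie in an interval of length $|W_\ell|$. By \eqref{eq:BLG} and the arithmetic-geometric mean inequality with weights $a_\ell/j$,
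$$\PP(\cE\mid W)\leq\prod_\ell\Big(\frac{W_\ell^2}{2\pi a_\ell}\Big)^{a_\ell/2}\leq\Big(\frac{|W|^2}{2\pi j}\Big)^{j/2}.$$
For $t\geq0$ we have $t^{j/2-1}\leq\big(\frac{4j}{3e}\big)^{j/2-1}e^{3t/8}$. Let $\gamma_i\in[0,1]$ be the eigenvalues of $C$. Since $1-3\gamma_i/4\geq4^{-\gamma_i}\geq1/4$,
$$\EE\big[|W|^2e^{3|W|^2/8}\big]=\Big(\sum_i\frac{\gamma_i}{1-3\gamma_i/4}\Big)\prod_i\Big(1-\frac{3\gamma_i}4\Big)^{-1/2}\leq4k\,2^k.$$
It follows that
$$2^d\,\PP(\cE)\leq3e\,\frac kj\,4^k\Big(\frac8{3\pi e}\Big)^{j/2}\leq4e\,\frac kd\,\bigg(\sqrt2\,\Big(\frac8{3\pi e}\Big)^{3/8}\bigg)^d.$$
The number raised to the power $d$ is $0.914\ldots<0.92$.
\end{proof}

\subsection{Application to the Massey method.}
Summing the bound $2^{-d}$ over the players would lose a factor $n$. We avoid this loss because the total influence of the players does not depend on the schedule. The next lemma rests on two classical facts, whose short proofs we include: an efficient estimator is uncorrelated with its difference from another unbiased estimator, as in Hausman's test \cite{Hausman}, and the effective resistances of the edges of a connected graph add up to $n-1$, which is Foster's theorem \cite{Foster}.

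\begin{lemma}\label{lem:reduction}
Consider the Massey method in the Gaussian model, and put $d=n-2$. For each $v$, the event $\cR_v$ is contained in an event $\cE$ of the form considered in Theorem~\ref{thm:general}, in dimension $d$. The corresponding values $k_v$ of $k$ satisfy $k_1+\cdots+k_n=d$.
\end{lemma}

\begin{proof}
Let $E_v$ be the set of matches in which $P_v$ does not play. Let $H$ be the space of ratings of the other $n-1$ players, modulo constants. It has dimension $d$. If $\ell\in E_v$ opposes $P_i$ to $P_j$ and $x\in H$, let $x_\ell$ be the rating of $P_i$ minus that of $P_j$. Since the remaining schedule is connected, $\ip xy=\sum_{\ell\in E_v}x_\ell y_\ell$ is an inner product on $H$. The vectors $u_\ell$ which represent the linear forms $x\mapsto x_\ell$ are nonzero and satisfy \eqref{eq:frame}.

Let $X\in H$ be the restriction of the Massey rating $\br$, let $Y\in H$ be the Massey rating after the deletion of $P_v$, and put $W=X-Y$. These are linear functions of $\bs$. When $\bs=B\mu$, both $X$ and $Y$ equal the image of $\mu$ in $H$, which we still denote by $\mu$. So $X$ and $Y$ have mean $\mu$. On $\cR_v$ we have $X_\ell Y_\ell<0$ for every $\ell\in E_v$, which is the event $\cE$.

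Let $\Pi$ be the orthogonal projection onto the range of $B$, so that $B\br=\Pi\bs$. Then $X$ is a function of $\Pi\bs$, and its covariance $\Lambda$ is positive definite because $\bs\mapsto X$ is onto. The map $\bs\mapsto W$ vanishes on the range of $B$, so $W$ is a function of $(I-\Pi)\bs$. Hence $X$ and $W$ are independent. The normal equations give $\ip x{Y-\mu}=\sum_{\ell\in E_v}x_\ell\varepsilon_\ell$, which has variance $|x|^2$. Thus $Y$ has covariance $I$, and $W$ has covariance $I-\Lambda$.

Finally, $X_\ell=(\Pi\bs)_\ell$ has variance $\Pi_{\ell\ell}$, so $k_v=d-\sum_{\ell\in E_v}\Pi_{\ell\ell}$. Each match belongs to exactly $d$ of the sets $E_v$, and $\tr\Pi=n-1$. Therefore $\sum_vk_v=nd-d(n-1)=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massey}]
\emph{i)} There is nothing to prove if $n\leq5$, so let $d=n-2\geq4$. We claim that $2^d\,\PP(\cR_v)\leq8k_v/d$. If $k_v>d/4$, this follows from Theorem~\ref{thm:general}~i). If $k_v\leq d/4$, it follows from Theorem~\ref{thm:general}~ii), since $4e(0.92)^4<8$. Summing over $v$ and using Lemma~\ref{lem:reduction}, we get the bound $8\cdot2^{-d}=2^{5-n}$.

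\emph{ii)} Now $d\geq118$, and it suffices to show that $2^d\,\PP(\cR_v)\leq k_v/d$. If $k_v\leq d/4$, this holds because $4e(0.92)^d<1$. If $k_v>d/4$, we need $e^{-d(1-t)/60}\leq t$ for $t\in[1/4,1]$. The function $\log t+d(1-t)/60$ is concave and vanishes at $1$. At $1/4$ it equals $d/80-\log4>0$. So it is nonnegative on the whole interval.

\emph{iii)} Let $P_i$ meet $P_{i+1}$ once for $1\leq i\leq n-2$, and let $P_n$ meet each of the other players $m$ times. This schedule is $2$-connected. Give $P_i$ the strength $-i\,m^{-1/4}$. By the Gauss--Markov theorem, the variance of $r_i-r_n$ is at most $1/m$, the variance of the average margin between $P_i$ and $P_n$. So the ranking is $P_1\succ\cdots\succ P_n$ with probability tending to $1$ as $m\to\infty$. Once $P_n$ is deleted the schedule is a path, and the new rating differences along the path are the $n-2$ margins themselves. These are independent with law $\cN(m^{-1/4},1)$. The probability that they are all negative tends to $2^{2-n}$.
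\end{proof}

\section{Inversion with equal players.}\label{sec:fair}
In this section we work in the fair model.

\subsection{The Massey and Colley methods.}
We use two concentration inequalities for a vector $\bs$ of independent uniform signs. Here $c_0>0$ is an absolute constant and $t>0$. The Hanson--Wright inequality \cite{RV} states that, for every nonzero square matrix $A$,
$$\PP\big(|\bs^TA\bs-\tr A|>t\big)\leq2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|A\|_{HS}^2},\frac t{\|A\|}\Big\}\Big),$$
where $\|A\|_{HS}$ and $\|A\|$ are the Hilbert--Schmidt and operator norms. Talagrand's inequality \cite{Talagrand} states that a convex $1$-Lipschitz function of $\bs$ differs from its median by at least $t$ with probability at most $4e^{-c_0t^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:fair}~i)]
Put $\gamma=0$ for the Massey method and $\gamma=2$ for the Colley method. Then $(M+\gamma I)\br=\bp$. The ratings add up to $0$, automatically if $\gamma=2$ and by our choice of the constant if $\gamma=0$. We have $B\br=\Pi\bs$ with $\Pi=B(M+\gamma I)^{+}B^T$, where $+$ denotes the pseudo-inverse. The matrix $\Pi$ is symmetric, has rank $n-1$ and satisfies $0\leq\Pi\leq I$.

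We first show that $\tr\Pi\geq n/4$. If $\gamma=0$, then $\tr\Pi=n-1$. If $\gamma=2$ and $P_j$ is an opponent of $P_i$, then for every $x\in\RR^n$,
$$x^T(M+2I)x\geq2x_i^2+(x_i-x_j)^2+2x_j^2\geq\tfrac83x_i^2.$$
So the diagonal entries of $(M+2I)^{-1}$ are at most $3/8$, and $\tr\Pi=n-2\tr(M+2I)^{-1}\geq n/4$. By the Cauchy--Schwarz inequality, $\|\Pi\|_{HS}^2\geq n/16$.

Fix $v$, and let $D$ be the coordinate projection onto the matches in which $P_v$ does not play. One of $\|D\Pi\|_{HS}^2$ and $\|(I-D)\Pi\|_{HS}^2$ is at least $n/32$.

In the first case, we show that $\cR_v$ is unlikely. We use primes for the tournament without $P_v$, and we write $m_{ij}$ for the number of matches between $P_i$ and $P_j$. Since $\bp'=(M'+\gamma I)\br'$ and $\sum r_i'=0$, we have
$$\bs^TD\Pi\bs=\sum_{i\neq v}r_ip'_i=\sum_{\substack{i<j\\ i,j\neq v}}\Big(m_{ij}+\frac\gamma{n-1}\Big)(r_i-r_j)(r'_i-r'_j).$$
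This is negative on $\cR_v$. On the other hand, $\tr(D\Pi)\geq\tr(D\Pi^2)=\|D\Pi\|_{HS}^2$ and $\|D\Pi\|\leq1$. The Hanson--Wright inequality with $t=\tr(D\Pi)$ gives $\PP(\cR_v)\leq2e^{-c_0n/32}$.

In the second case, we show that $P_v$ is unlikely to be last. We may suppose that $P_v$ is the second player in each of his or her matches. Let $\varphi(\bs)$ be the Euclidean norm of the negative part of $(I-D)\Pi\bs$. The function $\varphi$ is convex and $1$-Lipschitz, and it vanishes when $P_v$ is last. Since $\bs$ and $-\bs$ have the same law, $\EE\varphi^2=\frac12\|(I-D)\Pi\|_{HS}^2\geq n/64$. By Talagrand's inequality, the median of $\varphi$ differs from $(\EE\varphi^2)^{1/2}$ by at most an absolute constant. The same inequality then gives $\PP(\varphi=0)\leq K_1e^{-c_1n}$, with absolute constants $K_1,c_1>0$.

We conclude by summing over the $n$ values of $v$.
\end{proof}

\subsection{The Borda and Markov methods.}
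We need the first order behavior of the Markov method near a balanced tournament.

\begin{lemma}\label{lem:markov}
Consider $N\geq3$ players, and suppose that the numbers $L_{ij}$, $i\neq j$, are proportional to $1+\theta_{ij}$. There is a constant $\eta>0$, depending only on $N$ and $\alpha$, such that as $\theta\to0$ the Markov rating satisfies
$$r_j=\zeta(\theta)+\eta\Big((N-1)\sum_{i\neq j}\theta_{ij}+\sum_{i\neq j}\theta_{ji}\Big)+O(|\theta|^2),$$
where $\zeta(\theta)$ does not depend on $j$.
\end{lemma}

\begin{proof}
The vector $\br=\frac{1-\alpha}N(I-\alpha G)^{-1}\mathbf1$ is a smooth function of $\theta$ near $0$, where it equals $\mathbf1/N$. Let $\br^{(1)}$ and $G^{(1)}$ be the terms of order one of $\br$ and $G$. For $i\neq j$,
$$G^{(1)}_{ji}=\frac{\theta_{ij}}{N-1}-\frac{\sum_{k\neq i}\theta_{ik}}{(N-1)^2}.$$
The coordinates of $\br^{(1)}$ add up to $0$, and at $\theta=0$ the matrix $G$ multiplies such vectors by $-1/(N-1)$. Hence $\big(1+\frac\alpha{N-1}\big)\br^{(1)}=\frac\alpha NG^{(1)}\mathbf1$. Summing the displayed formula over $i\neq j$ gives the result.
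\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}~ii)]
Define a symmetric array by $t_{ij}=i+j$ for distinct $i,j<n$, and $t_{in}=-(n-2)i$ for $i<n$. Put $\Sigma=n(n-1)/2$. The sum of row $i$ is $\Sigma-i$ if $i<n$, and the sum of row $n$ is $-(n-2)\Sigma$. These sums are strictly decreasing. If the index $n$ is deleted, the sum of row $i$ becomes $\Sigma+(n-3)i$, which is strictly increasing because $n\geq4$.

Fix a large integer $J$, and let $P_i$ meet $P_j$ exactly $m(J+t_{ij})$ times. Suppose first that each pair of players splits its matches equally. Then the Borda method orders the players by their row sums, before and after the deletion of $P_n$. If $J$ is large enough the Markov method does the same, by Lemma~\ref{lem:markov} with $\theta_{ij}=t_{ij}/J$ and $N\in\{n,n-1\}$. So both methods give an inversion paradox.

In the fair model, $L_{ij}/m$ tends to $(J+t_{ij})/2$ in probability as $m\to\infty$. The ratings are continuous and all the inequalities above are strict. Hence they hold with probability tending to $1$.
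\end{proof}

\begin{example}
For $n=4$ and $J=7$, the numbers of matches are given by the matrix
$$m\begin{pmatrix}0&10&11&5\\10&0&12&3\\11&12&0&1\\5&3&1&0\end{pmatrix}.$$
The expected numbers of wins are proportional to $(26,25,24,9)$. Without $P_4$, they are proportional to $(21,22,23)$. So for large $m$ the Borda ranking is $P_1\succ P_2\succ P_3\succ P_4$, and then $P_3\succ P_2\succ P_1$, with probability close to $1$.
\end{example}

\subsection{Round-robin tournaments.}

\begin{proof}[Proof of Theorem~\ref{thm:robin}]
In a round-robin tournament, the Borda, Massey and Colley methods all order the players according to $\bp$, as observed in \cite{CF}. Indeed, $M$ acts as a positive scalar on the vectors whose coordinates add up to $0$. For the Markov method we apply Lemma~\ref{lem:markov} with $\theta_{ij}=(L_{ij}-L_{ji})/m$, which is of order $m^{-1/2}$ in probability. With $N\in\{n,n-1\}$ players, we get $r_j=\zeta+\eta(N-2)p_j/m$, up to an error of order $1/m$ in probability.

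By the central limit theorem, the variables $(L_{ji}-L_{ij})/\sqrt m$ converge in law to an antisymmetric array $(Z_{ij})$, whose entries above the diagonal are independent standard Gaussian variables. Ties have probability $0$ in the limit. So for the four methods the probability of the paradox tends to the probability $q_n$ of the paradox for the ratings $\sum_jZ_{ij}$.

We now estimate $q_n$. Put $N=n-1$, and write $\doteq$ for equality up to a factor $e^{o(n)}$. For $i\leq N$, let $Y_i=\sum_{j\leq N}Z_{ij}$ and $W_i=Z_{in}$. The ratings of $P_1,\ldots,P_N$ are $Y+W$ before the deletion of $P_n$, and $Y$ after it. The vector $W$ is standard Gaussian. The vector $Y$ is independent of $W$, and has density $(2\pi N)^{-(N-1)/2}e^{-|y|^2/(2N)}$ on the hyperplane $\sum y_i=0$.

Sort the coordinates of $W$. Let $\Delta$ be the product of the $N-1$ consecutive gaps, and let $R$ be their sum. The event $\cR_n$ means that, in this order, each consecutive difference of $-Y$ lies strictly between $0$ and the corresponding gap of $W$. This defines a parallelepiped of volume $\Delta/\sqrt N$, on which $|Y|^2\leq NR^2$. Therefore
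\begin{equation}\label{eq:robin}
\Delta\,e^{-R^2/2}\leq\sqrt N\,(2\pi N)^{(N-1)/2}\;\PP(\cR_n\mid W)\leq\Delta.
\end{equation}
Writing each gap as an integral over an intermediate point, we obtain
$$\EE\Delta=\frac{N!}{(2\pi)^{N/2}}\int_{t_1<\cdots<t_{2N-1}}\exp\Big(-\frac12\sum_{i\text{ odd}}t_i^2\Big)\,dt.$$
If we compare each $t_i$ with its neighbor on the side away from $0$, when there is one, we find
$$0\leq\sum_{i\text{ odd}}t_i^2-\sum_{i\text{ even}}t_i^2\leq2\max_it_i^2.$$
So the integrand is at most $e^{-|t|^2/4}$, and it is $e^{-|t|^2/4+o(n)}$ on the set where $\max|t_i|\leq n^{1/3}$. This set carries a proportion $1-o(1)$ of
$$\int_{t_1<\cdots<t_{2N-1}}e^{-|t|^2/4}\,dt=\frac{(4\pi)^{N-1/2}}{(2N-1)!}.$$
Let $\cR^*$ be the event that $\cR_n$ occurs and $R\leq2n^{1/3}$. By \eqref{eq:robin} and Stirling's formula,
$$\PP(\cR_n)\doteq\PP(\cR^*)\doteq\frac{2^N\,N!}{N^{N/2}\,(2N)!}\doteq\Big(\frac e{2n^{3/2}}\Big)^n.$$

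By symmetry, $q_n\leq n\,\PP(\cR_n)$. For the lower bound, let $\overline W$ be the average of the $W_i$. It is independent of $\cR^*$, which involves only $Y$ and the differences $W_i-W_j$. On $\cR^*$, the ratings $Y_i+W_i$ have average $\overline W$ and range at most $R$, while the rating of $P_n$ is $-N\overline W$. So $P_n$ is last as soon as $n\overline W>2n^{1/3}$. Since $\overline W$ has variance $1/N$, the probability of this inequality is bounded below by a positive constant. Hence $q_n\doteq\PP(\cR^*)$.
\end{proof}

\section{Conclusion.}
The four classical methods all admit the inversion paradox, and in a long fair round-robin tournament they admit it with the same very small probability. They differ on irregular schedules. The Borda and Markov methods reward a player for playing more often, so the deletion of one opponent can reverse the ranking almost surely. For the Massey method in the Gaussian model, the change caused by a deletion is centered noise, independent of the original ratings. With at least $120$ players, no schedule and no choice of strengths makes an inversion more likely than $n-2$ heads in a row.

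Some questions remain open. The threshold $120$ comes from our estimates, and we conjecture that the supremum of the probability of the paradox is $2^{2-n}$ for every $n\geq3$. We have treated the Colley method only for equal players, and we do not know the best exponent in Theorem~\ref{thm:fair}~i). Finally, Theorem~\ref{thm:massey} concerns a maximum likelihood ranking in its own model. Does the Bradley--Terry ranking, in the Bradley--Terry model, also satisfy an exponential bound which is uniform over schedules and strengths?

\end{document}
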